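# COMPLEX n-PARAMETER FAMILIES EXIST ONLY ON PLANE SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $n\ge 2$ and let $S$ be a compact Hausdorff space with at least $n$ points. An $n$-dimensional space $F$ of continuous complex functions on $S$ is a *complex linear $n$-parameter family*, or Haar system, if no nonzero member of $F$ has $n$ zeros. By Kolmogorov [3], these are exactly the $n$-dimensional spaces from which every continuous function has a unique best uniform approximation.

For real functions, Mairhuber [8] and Curtis [1] proved that such a family forces $S$ to embed in a circle. For complex functions, the polynomials of degree less than $n$ form such a family on every plane set, and one asks whether any other space can occur. Schoenberg and Yang [11] showed that no other finite polyhedron does. After further work of Overdeck [10], Henderson and Ummel [2] proved the same for locally connected spaces. Koshcheev studied the general question, which is associated with Overdeck's name [5]. He proved in [4] that the cyclic elements of the Moore decomposition space of $S$ embed in the sphere. We settle the question with no hypothesis on $S$.

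THEOREM 1. *Let $n\ge2$. A compact Hausdorff space with at least $n$ points carries a complex linear $n$-parameter family if and only if it is homeomorphic to a subset of the plane.*

The proofs in [2] and [11] exclude forbidden subspaces. This method does not reach solenoids or nonplanar tree-like continua in general. We begin, as in [1, §6], by fixing $n-2$ points, which maps the rest of the space injectively into the sphere. In §2 the problem is reduced to a one-dimensional continuum. In §3 we give a condition under which the fixed points can be put back. In §4 and §5 it is shown that the failure of this condition produces "twisted" subcontinua. In §6 a twist is shown to yield rectifiable arcs. In §7 these arcs turn out to be real convex curves, whose relative position is impossible.

**2. Preliminary reductions.** Limits of compact sets are Hausdorff limits, and we pass to subsequences freely. We write $Y^{(2)}$ for the set of ordered pairs of distinct points of $Y$. Standard plane topology, dimension theory and the boundary bumping theorem are used as in [6]. We also need the following results.

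(A) (Skopenkov [12]) A locally connected continuum $Y$ embeds in the plane if $Y^{(2)}$ carries a continuous, zero-free, antisymmetric complex function.

(B) (Moore [9]) The plane contains no uncountable disjoint family of triods. A *triod* is a union of three continua whose pairwise intersections are one and the same continuum, proper in each of the three.

(C) (Whyburn [13]) If a continuum has uncountably many local separating points, one of them has arbitrarily small neighborhoods with two boundary points.

(D) ([6, §49]) A continuum that is locally connected outside a closed totally disconnected set is locally connected.

Suppose $M$ is a continuum in the sphere, $C\subset M$ is finite, and $O\supset M\setminus C$ is open. Covering $M\setminus C$ by a locally finite family of small discs and using (D), we see that any two points of $M$ are joined by an arc in $O\cup C$.

A point of a continuum that is not locally separating will be called *ordinary*. Every locally constant function on a punctured neighborhood of an ordinary point is constant near that point.

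Put $r=n-2$ and $D(x_1,\dots,x_n)=\det (f_i(x_j))$, where $f_1,\dots,f_n$ is a basis of $F$. We identify $x$ with the vector $(f_i(x))$ and with its class in $\mathbb{CP}^{n-1}$. For a tuple $t$ of $r$ distinct points, projection from $t$ is a continuous injection $\varphi_t$ of $S\setminus t$ into the sphere. For a tuple $t'$ of $r-1$ points, projection from $t'$ is an injection $\pi_{t'}$ into $\mathbb{CP}^2$ whose image has no three collinear points.

*From now on we assume that Theorem 1 is false.* The sphere carries no Haar system [11], so every closed set that omits $r$ points is planar. Hence $r\ge1$ and $S$ is metrizable. Among the nonplanar closed subsets choose one, $X$, that omits the most points. Every proper closed subset of $X$ is planar, so $X$ is a continuum. It does not embed in the sphere.

LEMMA 1. *$X$ is one-dimensional, and all but countably many of its points are ordinary.*

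*Proof.* If $\dim X=2$, local planarity gives an open disc in $X$. Take a smaller closed disc $\Delta$ with $t$ in its interior. The set $X\setminus\Delta$ is connected, so $\varphi_t$ maps it to one side of the Jordan curve $\varphi_t(\partial\Delta)$. Filling the other side with $\Delta$ embeds $X$ in the sphere, which is impossible.

Suppose $X=A\cup A'$, where the nondegenerate continua $A,A'$ meet in one point $e$. Embed $A$ together with a small subcontinuum of $A'$ through $e$. By the remark after (D), some arc meets $A$ only in its end point $e$. So $A$ embeds in a closed disc with $e$ on the boundary. The same holds for $A'$, and $X$ would be planar. Thus $X$ has no cut point.

We next claim that *if $A$ is compact, $Z\subset X\setminus A$ is a nondegenerate continuum and $t\subset Z$, then $\varphi_t(A)$ does not separate $\varphi_t(Z\setminus t)$.* For an $(n-1)$-element set $s\subset Z$, let $w(s)$ be the homotopy class of $D(s,\cdot):A\to\mathbb C\setminus0$. By Borsuk's separation criterion it suffices to show that the locally constant function $w$ is constant.

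If it is not, some $n$-element set splits as $T=T_1\cup T_2$ with $w(T\setminus a)\ne w(T\setminus b)$ for $a\in T_1$, $b\in T_2$. Let $U_{ab}$ be the level set through $a$ of $z\mapsto w((T\setminus\{a,b\})\cup z)$. Then $\bigcup_a\bigcap_bU_{ab}$ is open and closed in $Z$, contains $T_1$ and misses $T_2$. This contradiction proves the claim.

If the second assertion of the lemma fails, (C) gives small open sets with $\bar O_3\subset O_2$ and $\bar O_2\subset O_1$, each with two boundary points. There is no cut point, so the sets $\bar O_i$ and $X\setminus O_i$ are connected. Let $\partial O_2=\{e,e'\}$, and apply the claim to $A=X\setminus O_2$, $Z=\bar O_3$, $t\subset O_3$. Both $e$ and $e'$ are joined to $Z$ by continua in $\bar O_2\setminus O_3$. Hence their images are joined by an arc that otherwise misses $\varphi_t(A)$. So $A$ embeds in a closed disc and meets the boundary just in $e,e'$.

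The same is true of $\bar O_2$, using $Z=X\setminus O_1$ and $t\subset X\setminus\bar O_1$. Gluing the two discs embeds $X$ in the sphere, a contradiction.

**3. Removable points.** Let $P\subset X$ be finite, and let $d$ be continuous, zero-free and antisymmetric on $(X\setminus P)^{(2)}$. We call $p\in P$ *removable* for $d$ if for each compact $A\subset X\setminus P$ there is a neighborhood $N$ of $p$ such that
$$d(x,y)=e(x)\,g(y)\exp L(x,y)\quad\text{on }(N\setminus p)\times A,\tag{1}$$
with $e,g,L$ continuous.

THEOREM 2. *Let $t$ consist of $r$ ordinary points of $X$. Then some point of $t$ is not removable for $d(x,y)=D(t,x,y)$.*

*Proof.* We suppose that all are removable and embed $X$ in the plane.

*Extension over one point.* Let $d$ and $P$ be as above, with all points of $P$ ordinary and removable. Fix $p\in P$ and $y_0\notin P$. For compact $A\ni y_0$, use (1) to put
$$M_A(x,x',y)=L(x,y)-L(x',y)-L(x,y_0)+L(x',y_0).$$
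This is a logarithm of $d(x,y)d(x',y_0)/\big(d(x',y)d(x,y_0)\big)$, additive in the pair $(x,x')$. If $A\subset A'$, then $M_A-M_{A'}$ is a locally constant function of $x$ with values in $C(A,2\pi i\mathbb Z)$. Since $p$ is ordinary, it vanishes for $x,x'$ near $p$.

Take a locally finite partition of unity $\{\rho_k\}$ on $X\setminus P$ with compact supports. Put $A_k=y_0\cup\operatorname{supp}\rho_k$, choose $x_k\ne p$ in the neighborhood belonging to $A_k$, and set
$$H(x,y)=\sum_k\rho_k(y)M_{A_k}(x,x_k,y).$$
Then $d(x,y)d(x,y_0)^{-1}e^{-H(x,y)}$ is independent of $x$ for $x$ near $p$, locally uniformly in $y$. Multiply $H$ by a cutoff that equals 1 near $p\times(X\setminus P)$ and is supported where $H$ is defined and $\operatorname{dist}(x,p)<\operatorname{dist}(y,p)$. Since $\dim X=1$, there is a zero-free continuous $e$ on $X\setminus p$ that equals $d(\cdot,y_0)$ near $p$. Now
$$d^*(x,y)=\frac{d(x,y)}{e(x)e(y)}\,e^{-H(x,y)-H(y,x)}$$
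extends continuously, without zeros, to the pairs that contain $p$.

Every other $q\in P$ is removable for $d^*$. Indeed, let $A$ contain a small closed neighborhood $Q$ of $p$. Then $d^*$ has a representation (1), with factors $e_1,g_1,L_1$, over $A\setminus\operatorname{int}Q$. For $x,x'$ near $q$, the function $d^*(x,\cdot)e_1(x')/\big(d^*(x',\cdot)e_1(x)\big)$ on $Q$ has the logarithm $L_1(x,\cdot)-L_1(x',\cdot)$ on $\partial Q$. The obstruction in $\check H^1(Q,\partial Q)$ to extending this logarithm is additive and locally constant in $(x,x')$, so it vanishes near $q$. Every component of $Q$ meets $\partial Q$, so the extension is unique and therefore continuous in $x$. This gives (1) over $A$.

After $r$ such steps we have a zero-free antisymmetric function $d$ on $X^{(2)}$. On each compact $A\subset X\setminus t$ it has the form
$$d(x,y)=g(x)g(y)\,(\psi(y)-\psi(x))\,e^{L(x,y)},\tag{2}$$
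where $\psi:A\to\mathbb C$ is an embedding and $L$ is symmetric and continuous on $A^{(2)}$.

*Thickening.* Cover $X\setminus t$ by a locally finite sequence of compact sets $X_k$ with diameters tending to 0 and with pairwise intersections of dimension at most 0. Then $C=t\cup\bigcup_{k\ne l}(X_k\cap X_l)$ is closed and totally disconnected. Embed $X_k$ by a map $\psi_k$ as in (2). Let $\hat Y_k$ be a compact plane neighborhood of the image, so small that $g$ extends to it without zeros.

Attach each $\hat Y_k$ to $X$ along $X_k$, forming a compact metric space $\hat Y$ with $\operatorname{diam}\hat Y_k\to0$. To do this, put $X$ in Hilbert space and extend $\psi_k^{-1}$ to a map into the closed convex hull of $X_k$. Then append small multiples of $\operatorname{dist}(\zeta,\psi_kX_k)\cdot(1,\zeta)$ in mutually orthogonal new coordinates.

Formula (2) extends $d$ without zeros to the closed subset $X^{(2)}\cup\bigcup\hat Y_k^{(2)}$ of $\hat Y^{(2)}$. Extend it further to a continuous antisymmetric function on $\hat Y^{(2)}$. By compactness there is a positive nondecreasing function $\epsilon$ such that $d(x,y)\neq0$ whenever both points are within $\epsilon(\operatorname{dist}(x,y))$ of $X$.

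Cover $X_k\setminus C$ by the interiors of closed discs in $\hat Y_k\setminus C$, centered on $X_k$, locally finite off $C$, and with radii tending to 0. Choose them so small that their points satisfy
$$\operatorname{dist}(x,X)<\epsilon\big(\operatorname{dist}(x,\hat Y\setminus\hat Y_k)\big).$$
The union $Y$ of $X$ and all these discs is a continuum, and it is locally connected by (D). The function $d$ has no zero on $Y^{(2)}$. By (A), $Y$ is planar, a contradiction.

**4. The existence of strands.** Let $N\ne X$ be a closed ball. An open set $W\subset\operatorname{int}N$ is *rich* if, for some open $W'$ with $\bar W'\subset W$, uncountably many components of $N\setminus W'$ meet both $\bar W'$ and $\partial N$.

LEMMA 2. *There are $N$ and a nonempty open $V\subset\operatorname{int}N$ all of whose nonempty open subsets are rich.*

*Proof.* Suppose not. If $W$ is not rich and $\bar W'\subset W$, only countably many components of $N$ meet $W'$. By Baire's theorem, the interiors of the components of any ball $N$ are dense in $\operatorname{int}N$. So a residual set of points have arbitrarily small continua as neighborhoods. Let $Z$ be a component of $N$ with interior.

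(i) *For $a,b\in Z$, the points lying on every subcontinuum of $Z$ through $a$ and $b$ form a nowhere dense set.*

Otherwise this set contains an open set $U$ missing $a,b$. Let $p\in U$ have a decreasing base of continuum neighborhoods $Q$. The components $A_Q,B_Q$ of $a,b$ in $Z\setminus\operatorname{int}Q$ are disjoint and meet $Q$, and $U\subset A_Q\cup Q\cup B_Q$. So $\bigcup A_Q$ and $\bigcup B_Q$ separate $U\setminus p$, and $p$ is locally separating. There are uncountably many such $p$, contrary to Lemma 1.

(ii) *For compact $A\subset Z$, a dense open set of points $p\in\operatorname{int}Z\setminus A$ are missed by some subcontinuum of $Z$ containing $A$.*

Otherwise every such subcontinuum contains an open set $U\subset Z\setminus A$. Our supposition, applied to a ball inside $U$, gives an open $W_0$ with $\bar W_0\subset U$ such that only countably many components of $Z\setminus W_0$ meet $A$. Choose points $b_1,b_2,\dots\in A$ representing them all, and fix $a\in A$.

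Start with $O_0=W_0$. By (i) we can choose an open set $W_k$ and a continuum $Q_k$, with $W_k\subset Q_k\subset O_{k-1}$, such that $a$ and $b_k$ lie in one component of $Z\setminus W_k$. No component of $Z\setminus W_k$ contains $A$. So some open and closed subset $P_k$ of $Z\setminus W_k$ meets $A$ and misses $a$, and hence misses $b_k$. Continue with the nonempty open set $O_k=(P_k\cap W_0)\setminus Q_k$.

The set $(Z\setminus P_k)\cup Q_k$ is connected, contains $a$ and misses $W_{k+1}$. Thus $P_{k+1}\subset P_k$, and some point of $A$ lies in every $P_k$. This point is in the same component of $Z\setminus W_0$ as some $b_k$, so it is not in $P_k$. This contradiction proves (ii).

By Baire's theorem we may now choose $r$ ordinary points $t_j$ with disjoint continuum neighborhoods $Z_j$, such that every compact subset of $Z_j\setminus t_j$ lies in a continuum in $Z_j\setminus t_j$. Delete from $X$ small open neighborhoods of the $t_j$, and add such continua containing their boundaries. It follows that every compact subset of $X\setminus t$ lies in a continuum $A\subset X\setminus t$.

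For $d=D(t,\cdot,\cdot)$, the homotopy class of $d(x,\cdot)$ on $A$ is locally constant in $x$, hence constant near $t_j$. Fix $x_0$ near $t_j$ and $y_0\in A$. Then $d(x,y)d(x_0,y_0)/\big(d(x_0,y)d(x,y_0)\big)$ has a unique logarithm in $y$ vanishing at $y_0$, and this logarithm is jointly continuous. So every $t_j$ is removable, contrary to Theorem 2.

Call a continuum *acyclic* if every zero-free continuous function on it has a continuous logarithm. For plane continua this means not separating the plane. Let $E=N\setminus W'$. A component $K$ of $E$ that meets $\bar W'$ and $\partial N$ is a *strand* if

* $K$ contains no triod and is nowhere dense in $X$;
* all sufficiently small subcontinua of $K$ are acyclic;
* $K$ is a limit of other components of $E$.

All but countably many of these components are strands. The first condition follows from (B) and separability, and the third from separability of the hyperspace. For the second, embed $E$ in the plane. A small separating subcontinuum of $K$ bounds a small domain, which no other of these components can meet. Different $K$ therefore give disjoint domains.

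Put $K^\circ=K\cap\operatorname{int}E$. A small continuum of $X$ through a point of $K^\circ$ lies in $K$. If that point is interior to an arc in $K$, the continuum is a subarc, because $K$ has no triod.

**5. Twists.** Let $K$ be a strand and $t=(p,t')\subset K^\circ$. Let $K_0\subset K^\circ\setminus t'$ be a small continuum containing $p$ and another point $p'$. For $z,y$ distinct and outside $K_0\cup t'$, let $\Lambda(z,y)$ be the increment of $\log D(\tau,t',z,y)$ as $\tau$ goes from $p$ to $p'$ in $K_0$. Thus
$$e^{\Lambda(z,y)}=D(p',t',z,y)/D(p,t',z,y).\tag{3}$$

Let continua $b_k\subset X\setminus K$ and $c_k\subset X$ converge to small nondegenerate continua
$$B\subset K^\circ\setminus(\{p,p'\}\cup t'),\qquad \Gamma\subset K^\circ\setminus(K_0\cup B\cup t').$$
The right side of (3) has a logarithm $\Lambda_0$ near $B\times\Gamma$. The difference $\Lambda-\Lambda_0$ is constant on $b_k\times c_k$ and on $b_k\times\Gamma$. We call this configuration a *twist* if the two constants differ for every $k$. In that case $B\subset K_0$, since $\Lambda$ is continuous off $K_0$.

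By continuity, a twist remains a twist under each of the following changes:

* replacing $c_k$ by subcontinua that tend to a small nondegenerate continuum through a given point of $\Gamma$;
* moving the points of $t'$ within small subcontinua of $K$;
* replacing $b_k$ by a continuum of small fixed diameter that misses $K$ and starts sufficiently close to $b_k$.

LEMMA 3. *If $p$ is not removable for $D(t,\cdot,\cdot)$, then every sufficiently small $K_0$ has a twist, and the twist may be found in any neighborhood of $K_0\cup t'$.*

*Proof.* Let (1) fail for $A$, and let $y_0\in A$. Let $O$ be a small neighborhood of $K_0\cup t'$ with $\bar O\subset\operatorname{int}E\setminus A$.

Suppose $\Lambda(z,y)-\Lambda(z,y_0)$ extended continuously from $z\notin K$ to all $z\neq p$ near $p$, for $y\in A$. Then (3) would give (1), because $D(p',t',z,y)$ is continuous and zero-free at $z=p$. Hence there are $z_0\in K_0\setminus\{p,p'\}$ and $z_k\to z_0$, $z_k\notin K$, such that the functions $u_k=\Lambda(z_k,\cdot)$ are not uniformly Cauchy on $A$ modulo constants.

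The functions $e^{u_k}$ converge locally uniformly off $K_0\cup t'$. So on any compact subset of that region $u_k-u_l=2\pi i\,n_{kl}+o(1)$, with $n_{kl}$ integer valued and locally constant.

Suppose $\{u_k\}$ were equicontinuous at every point of $K\cap\partial O$. This set would have a finite open cover $\{U_i\}$ with $n_{kl}$ constant on each $U_i$ for large $k,l$. Some other component of $E$ meets all the $U_i$, so $n_{kl}$ is constant on $U=\bigcup U_i$. If $O'$ is a sufficiently small neighborhood of $K_0\cup t'$, every continuum in $\bar O$ from $\bar O'$ to $\partial O$ meets $U$, because limits of such continua lie in $K$. So every component of $X\setminus O'$ that meets $A$ also meets $U$. Then $n_{kl}$ is constant on $A$, a contradiction.

Thus there are $y\in K\cap\partial O$ and $y_k\to y$ with $u_k(y_k)-u_k(y)$ bounded away from 0. Take for $b_k$ and $c_k$ continua of small fixed diameter through $z_k$ and $y_k$.

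**6. Rectifiable arcs.** The following elementary remark will be used twice.

(E) Let $A$ be a plane continuum, $v\ne0$ and $\varepsilon<1/2$. Suppose that each $s\in A$ outside two discs of radius $R$ has a successor $s'\in A$ with $|s'-s-v|\le\varepsilon|v|$. Starting from any point and taking successors, we trace a Lipschitz graph over the direction $v$, which must end in one of the discs. Since $A$ is connected, it lies within $O(R+\varepsilon\operatorname{diam}A)$ of a line parallel to $v$.

THEOREM 3. *In any twist, $\varphi_{(x,t')}(\Gamma)$ contains a rectifiable arc for every $x\in B$.*

*Proof.* Suppose not. We work in $\mathbb{CP}^2$ by means of $\pi_{t'}$. After shrinking $\Gamma$, choose affine coordinates $(\zeta,w)$ with origin $x$ and with $w$ finite and nonzero on $\Gamma$. A pair $(\alpha,\beta)$ has *length* $|\alpha-\beta|$ and *slope* $\sigma(\alpha,\beta)=\Delta\zeta/\Delta w$. The plane continuum $\Gamma^*=\sigma(x,\Gamma)$ contains no triod and no rectifiable arc.

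The objects chosen below depend on $k$, which we mostly suppress. The symbols $o(1)$, $\ll$, $\asymp$ and all limits refer to a fixed free ultrafilter on the indices $k$. A statement proved for all sequences of choices then holds uniformly.

*Step 1. Marked pairs.* Choose $z\in b_k$ tending to $x$. Choose distinct $y,f\in\Gamma$, and $y_k,f_k\in c_k$ tending to them. Put $d_k=\operatorname{dist}(K_0,b_k)$. We use three polygonal paths:

* $a$, from $p$ to $p'$ close to $K_0$;
* $b$, starting at $z$, close to $b_k$, with diameter bounded below;
* a closed path $c$, which runs from $y_k$ to $f_k$ close to $c_k$ and from $f$ to $y$ close to $\Gamma$, and is closed by two short segments.

No line through two points of $K_0\cup b_k$ meets $c_k\cup\Gamma$. By compactness we may choose $\eta\ll d_k$, and then the paths, with the following property. The line of a pair in $a\cup b$ of length at least $\eta/k$ misses the two long parts of $c$. If the length is at least $d_k/k$, this remains true when a point of the pair is moved by at most $\eta$.

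Fix a round annulus centered at $\sigma(x,y)$ whose closed outer disc omits $\sigma(x,f)$, $\sigma(x,p)$ and $\sigma(x,p')$. The *level* of a slope in the annulus is its distance from the center, rescaled affinely to run from $-10$ to $10$.

Consider a pair near $x$ of length at least $\eta/k$ and with slope in the annulus. Its line misses $c$. Its *label* is the winding number along $c$ of an affine function vanishing on that line. Labels are locally constant. If the label is nonzero, the limit slope lies in $\Gamma^*$, for otherwise the limit function has a logarithm near the acyclic set $\Gamma$.

The twist says that $R(\alpha)=D(\alpha,t',z,y_k)/D(\alpha,t',z,y)$ has logarithmic increment $2\pi i\nu+o(1)$ along $a$, with $\nu$ a nonzero integer. Also $R=1+o(1)$ unless $\sigma(\alpha,z)$ is in the inner disc. While the slope is in the outer disc, continuation along $c$ from $y$ through $f$ to $y_k$ defines a continuous logarithm of $R$. In the annulus this logarithm is, up to a fixed sign, $2\pi i$ times the label plus $o(1)$.

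Hence for some nonzero label, the pairs $(\alpha,z)$ with that label cross the annulus a nonzero algebraic number of times as $\alpha$ describes $a$. Call the pairs with that label *marked*. Marked pairs $(\alpha,z)$ have length $o(1)$, since no point of $K_0\setminus x$ is collinear with $x$ and a point of $\Gamma$.

*Step 2. Flatness.* Let $(\alpha,\beta)$ be a marked pair tending to $x$, of length $m\gtrsim\eta$ and level in $[-9,9]$.

(F) *If one of its points moves along its path while the length stays $\asymp m$, the pair stays marked and its slope changes by $o(1)$.*

Suppose not. Stop the motion when the slope has changed by a small fixed amount. Let the other point range over a subpath whose diameter is a much smaller fixed multiple of $m$. All the pairs so formed are marked. Translating and dividing by $m$, we obtain in the limit disjoint nondegenerate continua $A,A'\subset\mathbb C^2$ with $\sigma(A\times A')\subset\Gamma^*$. They do not lie in a common line.

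There are $\beta\in A'$ and a nondegenerate subcontinuum of $A$ such that $\sigma(\cdot,\beta)$ is nonconstant on each of its nondegenerate subcontinua. Indeed, if $A$ has a nondegenerate subcontinuum in a line not containing $A'$, take this subcontinuum and take $\beta$ off the line. Otherwise take any subcontinuum avoiding the line that contains $A'$, if there is such a line.

Let subcontinua $A'_i\ni\beta$ of $A'$ shrink to $\beta$, and let $\beta_i\in A_i'$ be farthest from $\beta$. We may assume that the directions of $\beta_i-\beta=(\Delta\zeta,\Delta w)$ converge. We have
$$\sigma(\alpha,\beta_i)-\sigma(\alpha,\beta)=\frac{\sigma(\alpha,\beta)\,\Delta w-\Delta\zeta}{w(\alpha)-w(\beta_i)}.\tag{4}$$
Choose a small continuum $I\subset A$ such that $I^*=\sigma(I,\beta)$ is nondegenerate and avoids the slope of the limit direction. If $I$ is small enough, (4) differs on $I$ from a constant $v_i\neq 0$ by at most $|v_i|/10$.

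Each *leg* $\sigma(\alpha,A_i')$, $\alpha\in I$, meets $I^*$ and has diameter $O(|v_i|)$. Three disjoint legs leaving $I^*$ would give a triod in $\Gamma^*$. So (E) applies to $I^*$, with radius $O(|v_i|)\to0$. Starting away from the two discs and letting $i\to\infty$, we get a Lipschitz arc in $\Gamma^*$. This contradiction proves (F).

By (F), a subpath that starts at either point of the pair and stays within $m/2$ of that point lies within $o(m)$ of the line of the pair. We say that the path has that slope there, *on the scale* $m$. Slopes at the same place on comparable scales agree up to $o(1)$.

*Step 3. Reduction to one excursion.* We shall prove the following statement.

(G) *Let $a_0$ be a subpath of $a$ in the closed ball of radius $m$ about $z$, with ends $P_1,P_2$ on its boundary. If $(P_1,z)$ is marked with level in $[-1,1]$, then $(P_2,z)$ is marked with the same level up to $o(1)$.*

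This contradicts Step 1. Consider the marked pairs $(\alpha,z)$ with level in $[-1,1]$. By Step 2, the lengths occurring at levels $\le-1/2$ and those occurring at levels $\ge1/2$ form disjoint compact sets. Take a step function of the length that equals 0 on the first set and 1 on the second, with its jumps at radii where the sphere is transverse to $a$. The algebraic number of marked crossings from level $-1$ to level $1$ is the total increment of this function along the pairs considered. By (G), at each jump radius the entries into the ball and the exits from it cancel in pairs. So the number is zero.

*Step 4. Three points.* Put $P_3=z$. By (F) we may assume that $P_1,P_2,P_3$ are mutually at least $3\theta m$ apart, for a fixed $\theta>0$. For if $|P_1-P_2|\ll m$, we move $P_1$ a distance $m/10$ along $a_0$, and if $a_0$ is too small for this, (F) gives (G) directly.

By Step 2, the marked pairs $(\gamma,P_i)$ of length $\asymp m$ and level in $[-9,9]$ have at most one limit level for each $i$. Choose $u^*\in(2,3)$ different from the absolute values of these levels. Put $\chi=1$ for marked pairs with $|\text{level}|<u^*$, and $\chi=0$ for all other pairs. Write $\chi_{ij}=\chi(P_i,P_j)$. If (G) fails, then $\chi_{13}=1$ and $\chi_{23}=0$.

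A point $\alpha\in a_0$ has *type $i$* if $|\alpha-P_i|<\theta m$ and $\chi(\gamma,\alpha)=\chi(\gamma,P_i)$ for all $\gamma\in a_0$ with $|\gamma-P_i|\ge2\theta m$. In Steps 5 and 6 we prove:

(H) *Let $a_1$ be a subpath of $a_0$ whose ends are at least $2\theta m$ from $P=P_i$. If $\chi(\cdot,P)$ differs at the two ends, then $a_1$ contains a point of type $i$.*

Granting (H), a point of type 3 exists, while $P_1$ and $P_2$ have types 1 and 2. Substituting one point at a time, we get $\chi(\alpha,P_j)=\chi_{ij}$ whenever $\alpha$ has type $i\ne j$. For $j=3$ this uses a point of type 3 as an intermediary.

The indices can be named $i,j,l$ so that $\chi_{ij}=\chi_{il}\ne\chi_{jl}$. By (H), between points of types $i$ and $j$ there is one of type $l$. Between points of types $i$ and $l$ there is one of type $j$. This gives an infinite monotone sequence on $a_0$ with types alternating between $j$ and $l$, which is impossible on a continuous path. So (H) implies (G).

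*Step 5. A path of short pairs.* If $a_1$ comes within $\eta$ of $P$, (H) follows from the choice of $\eta$. Otherwise follow $a_1$ from the end where $\chi=1$. The other end is not marked at any level in $[-9,9]$, by Step 2. So there is a first point where $(\alpha,P)$ has level $\pm5$. Let $\rho$ be the length there. By (F), $\rho\ll m$.

Let $b_0$ be a piece of the path through $P$, from $P$ to the first point at distance $\rho/10$. It has a slope of level $\pm5$ on the scale $\rho$. If $\operatorname{dist}(a_1,b_0)\le\eta$, the nearest point of $a_1$ has type $i$. Assume therefore that this distance exceeds $\eta$.

Every length between $\rho$ and $\theta m$ occurs for a marked pair $(\alpha,P)$ of level in $[-5,5]$. By Step 2, all marked pairs in $a_1\times b_0$ with $6\le|\text{level}|\le8$ therefore have length $\ll\rho$.

Along $a_1\times P$, the algebraic numbers of marked upward crossings of the levels $7$ and $-7$ differ by one. Suppose the first is nonzero, the other case being the same. Take three disjoint closed intervals of levels in $[6,8]$. For each interval, map $a_1\times b_0$ to $\mathbb R/\mathbb Z$ by sending a marked pair with level in the interval to its level rescaled to $[0,1]$, and all other pairs to 0. This map is continuous. It vanishes at both ends of $a_1$ and has nonzero degree along $a_1$. So the preimage of $1/2$ contains a continuum joining the two ends of $b_0$. Approximating it, we get for each interval a path of marked pairs that spans $b_0$ and has levels in that interval.

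Plot these three paths in the plane whose coordinates are the parameter of $b_0$ and the length. By Step 2 the plots are disjoint. Let $G$ be the lowest, and write its points as $g=(\alpha(g),\beta(g))$.

Above each $g\in G$ lie points of both other plots. Thus at $\beta(g)$ the path $b_0$ has slopes $s_1,s_2$, from the other two intervals, on scales $m_1,m_2$ with
$$|\alpha(g)-\beta(g)|\ll m_j\ll\rho .$$
Let $J_j$ be the part of $G$ from $g$ to the first point $g_j$ at which $\beta$ has moved a distance $m_j/10$. The chord from $\beta(g)$ to $\beta(g_j)$ has slope $s_j+o(1)$. All pairs in $J_j$ have length $\ll m_j$, since by Step 2 the length can never become comparable to $m_j$.

*Step 6. The points $\alpha(g)$ have type $i$.* Suppose not. By the choice of $u^*$, there is $\gamma\in a_0$ at distance $\asymp m$ from $P$ such that $(\gamma,\alpha(g))$ and $(\gamma,\beta(g))$ have levels in $[-3,3]$ and exactly one of them is marked. This then holds for every $g\in G$.

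Move $\gamma$ along $a_0$ toward a point at distance $\rho$ from $P$. The two labels persist while the levels stay in $[-4,4]$. During this time $|\gamma-P|\gg\rho$, because both paths $\alpha(G)$ and $\beta(G)$ have a slope of level $\pm5$ on the scale $\rho$. So the level reaches $\pm4$, and the slopes trace in the limit a nondegenerate subcontinuum of $\Gamma^*$.

This subcontinuum has no rectifiable arc. Hence it contains four points $y_1,\dots,y_4$ that are not on one circle or line. Choose positions $\gamma_l$ with limit slopes $y_l$, and put $R_l=|\gamma_l-P|$.

Fix a small $\varepsilon>0$. Let $I_l$ be the subpath of $a$ from $\gamma_l$ to the first point at distance $\varepsilon R_l$. By (F), the line through its ends has slope $y_l+o(1)$, which differs from the slope of $b_0$. Take five points of $G$ whose $\beta$-coordinates are mutually $\asymp\rho$ apart. Each of the four lines passes within $o(\rho)$ of at most one of them. So we can choose $g$ with $\beta(g)$ at distance $\gtrsim\rho$ from all four lines. Then
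$$I_l^*=\sigma(I_l,\beta(g))\quad\text{has diameter}\quad\gtrsim\rho/R_l\gg m_j/R_l.\tag{5}$$

Fix $l$ and $j$. By (4), for $\gamma\in I_l$,
$$\sigma(\gamma,\beta(g_j))-\sigma(\gamma,\beta(g))=(1+O(\varepsilon))\,v,\qquad v=(y_l-s_j)\,\frac{w(\beta(g_j))-w(\beta(g))}{w(\gamma_l)-w(P)}.\tag{6}$$
The legs $\sigma(\gamma,\beta(J_j))$ have diameter $O(|v|)$. Call $\sigma(\gamma,\beta(g_j))$ the *tip* of the leg. We claim that there cannot be three legs, mutually more than $\varepsilon|v|$ apart, whose tips are more than $\varepsilon|v|$ from $I_l^*$.

Suppose there were. For $(\gamma,g')\in I_l\times J_j$ and $q$ on $c$, put
$$Q=\frac{\det(\gamma-\alpha(g'),\,q-\alpha(g'))}{\det(\gamma-\beta(g'),\,q-\beta(g'))}.$$
This function is continuous and zero-free. As $q$ describes $c$ starting from $y$, it winds a nonzero number of times, because the labels differ.

We have $\sigma(\gamma,\alpha(g'))-\sigma(\gamma,\beta(g'))=o(|v|)$. The slopes from $q$ to $\alpha(g')$ and to $\beta(g')$ differ from $\sigma_q=\sigma(q,\beta(g))$ by $O(m_j)=o(|v|)$. Hence $Q=1+o(1)$ wherever $|\sigma(\gamma,\beta(g'))-\sigma_q|\ge\varepsilon|v|/3$. At such points the continuous logarithm of $Q$ that starts near 0 determines a locally constant integer.

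Follow this integer at the three tips as $q$ moves. It can change at a tip only while $\sigma_q$ is within $\varepsilon|v|/2$ of that tip. During that time the other two tips are joined, through their legs and $I_l$, by a path on which the integer is defined. So their integers are equal. Since all three start at 0, at least two of them are always 0. But at the end all three are nonzero. This proves the claim. (The configuration excluded here resembles the asteroidal triples of [7].)

By the claim, (E) applies to $I_l^*$ with error $O(\varepsilon)$ and discs of radius $O(|v|)$. By (5), the direction of $v$ is within $O(\varepsilon)$ of that of a diameter of $I_l^*$. This holds for both $j=1$ and $j=2$. By (6),
$$\arg\frac{y_l-s_1}{y_l-s_2}\pmod\pi$$
is therefore independent of $l$, up to $O(\varepsilon)$. The slopes $s_1,s_2$ lie in fixed disjoint compact sets that omit the $y_l$. Letting $\varepsilon\to0$, we find that $y_1,\dots,y_4$ lie on a circle or line. This contradiction proves (H), and with it the theorem.

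COROLLARY. *For every strand $K$, each nonempty open subset of $K^\circ$ contains an arc that is rectifiable in $\mathbb{CP}^{n-1}$.*

*Proof.* Take $r$ ordinary points in the open set. Theorem 2 and Lemma 3 give a twist there. Theorem 3 applies to every tuple $(x,t')$ in a product of $r$ nondegenerate continua. Each infinite subset of $X$ spans $\mathbb C^n$, so the exterior products of these tuples span $\bigwedge^r\mathbb C^n$. Hence finitely many of the maps $\varphi_{(x,t')}$ together have injective differential at a given point of $\Gamma$. Shrink $\Gamma$ into a neighborhood on which they form a bi-Lipschitz embedding.

Apply Theorem 3 to the first map, and shrink $\Gamma$ into the arc obtained. Repeat this for each of the other maps. The last arc is rectifiable.

**7. Barriers and the proof of Theorem 1.** A *barrier at $t$* is a nonzero Hermitian form on $\mathbb C^n$ whose kernel contains $t$ and which does not take both signs on any continuum in $X\setminus t$. A limit of normalized barriers, at tuples tending to a tuple $t$ of distinct points, is a barrier at $t$.

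We use the following remark. Let an arc have derivative $e\ne0$ at an interior point $x$, and let continua disjoint from the arc converge to it. These continua cross the real hyperplane through $x$ orthogonal to $e$, at points tending to $x$. So they contain points
$$z_k=x+\delta_k(v+o(1)),\qquad \delta_k\to0,\quad v\ne0,\quad \operatorname{Re}\langle v,e\rangle=0.\tag{7}$$

LEMMA 4. *In a twist, let $K_0$ be an arc with ends $p,p'$, and put $\pi=\pi_{t'}$. Suppose $\pi K_0$ has derivative $e\neq0$ at $x\in B$. Suppose $z_k\in b_k$ and $\pi z_k=\pi x+\delta_k(v+o(1))$, with $0<\delta_k\to0$ and $v\notin\mathbb Re$.*

*Then $v\notin\mathbb Ce$. If the points of $t'$ are interior to arcs in $K^\circ$, some barrier at $t=(x,t')$ vanishes on a subarc of $K_0$, or of one of those arcs, that contains a point of $t$.*

*Proof.* Let $y\in X\setminus t$. Let $J=[q,q']$ be a subarc of $K_0$ that misses $y$ and has $x$ in its interior. Define $\Lambda_J$ like $\Lambda$. Let $\Pi_J(y)$ be the increment of $\log D(\alpha,t',\beta,y)$ as $(\alpha,\beta)$ moves from $(q,x)$ to $(x,q')$ with $\alpha$ before $\beta$ on $J$.

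By antisymmetry,
$$\Lambda_J(z_k,y)-\Pi_J(y)=\pi i\,\kappa_k(y)+o(1),$$
where $\kappa_k(y)$ is an odd integer, which we call the *color* of $y$. For large $k$ it does not depend on $J$, because the increments over the outer parts of $J$ converge to those for $x$. On each compact subset of $X\setminus t$ the color is locally constant for large $k$. The twist says that $c_k$ and $\Gamma$ have different colors.

For $\alpha,\beta$ near $x$ we have, up to a continuous zero-free factor,
$$D(\alpha,t',\beta,y)=\ell_y(\pi\beta-\pi\alpha)+o(|\pi\beta-\pi\alpha|).$$
Here $\ell_y(\xi)$ is bilinear in $y$ and $\xi$, and vanishes for $y\in t$. Put
$$h(y)=\operatorname{Im}\big(\ell_y(v)\,\overline{\ell_y(e)}\big).$$
Suppose $h(y)\ne0$ and $J$ is short. Then $\operatorname{Im}\Pi_J$ is small. Also $\operatorname{Im}\Lambda_J$ is close to the change of $\arg(\ell_y(v)-s\,\ell_y(e))$ as $s$ runs through $\mathbb R$, which is $\pi\operatorname{sgn}h(y)$. Thus $\kappa_k=\operatorname{sgn}h$ for large $k$, locally uniformly where $h\ne0$. It follows that $h$ is a barrier.

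If $v\in\mathbb Ce$, then $h$ is semidefinite and has at most one zero in $X\setminus t$. Then $c_k$ and $\Gamma$ have the same color, which is false.

The strand $K$ is a limit of continua that miss $t$, so $h$ does not change sign on $K$. Delete from $X$ a neighborhood of $t$ that shrinks slowly with $k$. The components containing $c_k$ and $\Gamma$ have constant colors and reach this neighborhood. So each of the two colors is carried by small continua converging to a nondegenerate continuum through a point of $t$. These two limits are subarcs of the stated kind. If $h$ vanished identically on neither, the two colors would agree. This proves the lemma.

A *barrier arc* in $K$ consists of an arc $\gamma$, two interior points $x_1,x_2$ of $\gamma$, and a finite set $T$ of $(r-1)$-tuples in $K\setminus\gamma$ whose exterior products form a basis of $\bigwedge^{r-1}\mathbb C^n$. For each $t'\in T$ we require that $\pi=\pi_{t'}$ map $\gamma$ onto a strictly convex arc in the real part $\mathbb R^2$ of some affine chart. We also require that the Hermitian forms given in this chart by
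$$h_\xi(y)=\det(\pi\xi-\operatorname{Re}\pi y,\ \operatorname{Im}\pi y)$$
be barriers for $\xi=x_1$ and $\xi=x_2$.

For this it is enough, after shortening $\gamma$ slightly, that some barriers at $(x_1,t')$ and $(x_2,t')$ vanish on $\gamma$. Indeed, give real coordinates to $\pi x_1$, $\pi x_2$ and two more points of $\pi\gamma$. The zero set of either barrier is a circle in the pencil of lines through $\pi x_i$. It contains three real lines, so it is the real pencil. Thus the barrier is a multiple of $h_{x_i}$, and all points of $\pi\gamma$ are real. A real arc with no three collinear points is strictly convex.

LEMMA 5. *Let $U_1,\dots,U_r$ be disjoint nonempty open subsets of $K^\circ$. For some $j$ there is a rectifiable barrier arc with $\gamma\subset U_j$ and $T\subset\prod_{l\ne j}U_l$.*

*Proof.* Choose rectifiable arcs $\gamma_l\subset U_l$, parametrized by length, and ordinary interior points on them. Theorem 2 and Lemma 3 give a twist with $K_0$ a subarc of one of them. For every $t'$ in a product of subarcs of the others, $\pi_{t'}B$ has nonzero derivative on a set of positive measure. At these points Lemma 4 applies, with (7) taken in the projection.

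Fix $j$, a side, and a positive rational length. The tuples $t\in\prod\gamma_l$ at which some barrier vanishes on the subarc of that length on that side of $t_j$ form a closed set. One of these countably many sets, $\Sigma$, has positive measure. Say its side is the right.

Put $M=3(n^2+1)$. By Fubini's theorem and Hölder's inequality, there are arbitrarily close points $\xi_1<\dots<\xi_M$ of $\gamma_j$ such that all $(\xi_i,t')$ lie in $\Sigma$ for a set of $t'$ of positive measure. The exterior products of these $t'$ span $\bigwedge^{r-1}\mathbb C^n$, by Fubini's theorem and the Haar condition. Choose $T$ among them.

Fix $\xi$ slightly beyond $\xi_M$. The spaces of Hermitian forms vanishing on $[\xi_i,\xi]$ increase with $i$ and have dimension at most $n^2$. So they coincide for three consecutive indices $i,i+1,i+2$. Take $\gamma=[\xi_i,\xi]$, $x_1=\xi_{i+1}$ and $x_2=\xi_{i+2}$.

LEMMA 6. *Let barrier arcs $\gamma_k$ in strands disjoint from $K$ converge, with all their data, to a barrier arc $\gamma$ in $K$. Let $\gamma$ have derivative $e\ne0$ at a point $x$ strictly between $x_1$ and $x_2$. Then there are $z_k\in\gamma_k$ satisfying (7) with $v=\pm ie$.*

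*Proof.* Choose $z_k$ as in (7), between the two distinguished points of $\gamma_k$. Since $T$ gives a basis, it suffices to show that $d\pi(v)\in\mathbb C\,d\pi(e)$ for each $t'\in T$ with $d\pi(e)\ne0$. Fix such a $t'$ and suppress $\pi$. Write $v=\lambda e+\mu\nu$, where $\nu$ is the real inward normal to $\gamma$ at $x$.

Take $y\in\gamma_k$ near an interior point of $\gamma$ outside $[x_1,x_2]$. Then $h_\xi(y)\ne0$ for all $\xi\in[x_1,x_2]$. Otherwise the line through $\xi$ and $y$ would be real and close to a secant, so it would meet $\gamma$ again and give three collinear points. Thus $h_{x_1}(y)$ and $h_{x_2}(y)$ have the same sign. Both forms are barriers, so
$$h_{x_1}h_{x_2}\ge0\quad\text{on }\gamma_k.\tag{8}$$

Suppose $\operatorname{Im}\mu\ne0$. Then the real line through $z_k$, which passes through $\operatorname{Re}z_k$ in the direction $\operatorname{Im}z_k$, crosses $\gamma$ near $x$.

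Suppose instead $\operatorname{Re}\mu>0$. Then $\operatorname{Re}z_k$ lies inside the convex region bounded by $[x_1,x_2]$ and its chord. The point $z_k$ cannot be real, since it would then lie on a secant. So again its real line crosses $\gamma$ between $x_1$ and $x_2$.

In either case this line meets $\gamma$ only once, so it separates $x_1$ from $x_2$. This contradicts (8). Hence $\mu$ is real and $\mu\le0$.

Now exchange $\gamma$ and $\gamma_k$. Their projections and real charts converge. So in the chart of $\gamma_k$, the point $x$ is displaced from $z_k$ by $-\delta_k(v+o(1))$. If $\mu<0$, the real part of $x$ lies inside a triangle with one vertex at $z_k$ and the other two on $\gamma_k$, near fixed points of $[x_1,x_2]$. The same contradiction results. Therefore $\mu=0$.

Call a strand $K$ *real* if at every tuple of $r$ distinct points of $K^\circ$ there is a barrier vanishing on all of $K$. Then each such $\varphi_t$ maps $K\setminus t$ into a circle, so $K$ is an arc or a simple closed curve. Moreover, every short arc in $K^\circ$ is a barrier arc, for any choice of $x_1,x_2$ and of an admissible $T$ in $K^\circ$.

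LEMMA 7. *All but countably many strands of a given set $E$ are real.*

*Proof.* Barriers pass to limits. So it suffices to fix disjoint basic open sets $U_1,\dots,U_r$, and to consider the strands for which $K^\circ$ meets each $U_l$ but no barrier at a tuple in $\prod (U_l\cap K^\circ)$ vanishes on $K$. Suppose there are uncountably many of these.

Give each such $K$ a barrier arc from Lemma 5, with an ordering of $T$ and a choice of real charts. Let $h^K$ be the form $h_{x_1}$ for the first member of $T$. The strands together with these data form a separable metric space.

The form $h^K$ does not change sign on any other strand. If it took each sign on strands arbitrarily near $K$, it would vanish on $K$. So it has one weak sign on all strands within some distance of $K$. Uncountably many $K$ share the sign and the distance. Among them choose distinct $K_k\to K$. Then $h^K$ on $K_k$ and $h^{K_k}$ on $K$ have the same weak sign.

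Choose $x$ between $x_1$ and $x_2$ at which $\gamma$ has a derivative $e$ with $d\pi(e)\ne0$. By Lemma 6,
$$h^K(z_k)=\pm\delta_k(\Delta+o(1)),\qquad h^{K_k}(x)=\mp\delta_k(\Delta+o(1)),$$
where $\Delta=\det(\pi x_1-\pi x,\,d\pi(e))$. By strict convexity $\Delta\neq0$. The two signs are opposite, a contradiction.

*Proof of Theorem 1.* Polynomials give the sufficiency. If the necessity fails, we have the continuum $X$ and the open set $V$ of Lemma 2. By Lemma 7 there is a real strand $K$ with $K^\circ\cap V\ne\emptyset$. Take $r$ ordinary points interior to a rectifiable arc in $K^\circ\cap V$. Theorem 2 and Lemma 3 give a twist with $K_0$ a subarc of this arc.

Every open subset of $V$ is rich. So there are real strands $K_k$, disjoint from $K$, that come as close as we please to a chosen point of $b_k$. Replace $b_k$ by an arc of $K_k$, of small fixed diameter, starting there. We still have a twist. Its limit $B$ is a subarc of $K_0$. Let $z_0$ be the limit of the starting points. The points of $K_k$ near any given point of $B\setminus z_0$ belong to $K_k^\circ$ for large $k$.

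Choose $x\ne z_0$ interior to $B$ at which $B$ has a derivative $e$ with $d\pi_{t'}(e)\ne0$. Take a short arc $\gamma\subset B\setminus z_0$ about $x$, with $x_1,x_2$ on opposite sides of $x$, and choose $T$ in $B\setminus(\gamma\cup z_0)$. This is a barrier arc, because $K$ is real. Because the $K_k$ are real, it is a limit of barrier arcs $\gamma_k\subset b_k$. The real charts converge when they are normalized by four convergent points of the arcs.

Lemma 6 now gives $z_k\in b_k$ with $z_k=x+\delta_k(\pm ie+o(1))$. This contradicts the first assertion of Lemma 4, and the proof is complete.

With Kolmogorov's theorem [3] we obtain the following.

COROLLARY. *Let $S$ be an infinite compact Hausdorff space. If the complex space $C(S)$ has a subspace of one finite dimension $n\ge2$ from which best uniform approximation is always unique, then $S$ embeds in the plane, and $C(S)$ has such subspaces of every finite dimension.*
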